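# The Sharp Threshold of the Network Nullspace Property for Classification over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a network nullspace property must be for $K$ classes to be recoverable from a few labeled nodes. The property asks that $\kappa$ times the weight of all boundary edges can be routed to the sampled nodes outside any prescribed class. The threshold is the positive root $\kappa_K<\sqrt2$ of $\kappa^2+\kappa/(K-1)=2$. Above it, one linear program recovers all labels on every weighted graph, including graphs on which total variation minimization fails. At the threshold, no method can guarantee recovery. For $1<\kappa<\kappa_K$, recovery is intractable even when the answer is unique, unless NP = RP.

**Keywords:** compressed sensing, semi-supervised learning, network flows, convex optimization, multiway cut

## I. Introduction

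Total variation (TV) minimization recovers a clustered graph signal from few samples when the cluster boundaries are joined to the sampled nodes by large enough flows. Jung and Hulsebos [1] made this precise with the network nullspace property (NNSP), see also [2]. They asked for variants of the method that suit classification, and for a comparison of recovery guarantees with fundamental lower bounds.

In this paper, we give such a variant together with matching worst-case lower bounds. We use a multi-class NNSP in which the two classes adjacent to a boundary edge share its load. Its strength is measured by a constant $\kappa$, and for $K$ classes the critical value is

$$\kappa_K:=\frac{\sqrt{1+8(K-1)^2}-1}{2(K-1)}.\tag{1}$$

Thus $\kappa_2=1$, $\kappa_3\approx1.186$, $\kappa_4\approx1.257$, and $\kappa_K$ increases to $\sqrt2$. This value is the threshold both for identifiability and for efficient recovery.

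For $K\ge3$, TV minimization does not attain the threshold: it can fail for every $\kappa<2-2/K$. Our method instead treats the flows of the NNSP as unknowns and searches for the labels and the flows together.

The closest to our work is that of Lang, Reddy, Sontag and Vijayaraghavan [3]. The cut form of our condition is essentially their *expansion stability*, with the samples as hard constraints. They show that the standard linear relaxation is exact at stability factor $2$, in a model that also allows node costs. Given the optimal labeling, they also compute nearby weights that make it stable. We optimize over nearby weights without knowing the labeling.

Our results also apply to multiway cut instances that are stable in the stronger sense of Bilu and Linial [4]. These were solved in polynomial time for factor $4$ in [5] and for factor $2-2/K$ in [6], the best published bound we know. Our main theorem lowers the factor to $\kappa_K$, an improvement for every $K\ge3$. The test signals in our proof combine the two kinds of thresholds used for rounding in [6]. We pair them with flows through Tellegen's identity, as in [1].

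## II. Problem Formulation

### A. Graph Signal Representation of Labels

The data graph $\mathcal G=(\mathcal V,\mathcal E,W)$ is connected and has positive edge weights $W_e$. Each edge $e$ is oriented arbitrarily, with ends $e^+$ and $e^-$. We write $W(\mathcal A)$ for the total weight of $\mathcal A\subseteq\mathcal E$. In statements on running time, all numerical inputs are rational.

A *labeling* is a graph signal $c:\mathcal V\to[K]:=\{1,\dots,K\}$, where $K\ge2$. Its boundary is

$$\partial c:=\{e\in\mathcal E: c[e^+]\ne c[e^-]\}.$$

All other edges are *interior*. A clustered signal in the sense of [1] with $K$ distinct values is such a labeling.

### B. Label Recovery

We observe $c$ on a nonempty sampling set $\mathcal M\subseteq\mathcal V$. A labeling is *consistent* if it agrees with these observations. A *soft labeling* assigns to each node a probability vector $x[i,\cdot]$ over $[K]$, with $x[i,c[i]]=1$ for $i\in\mathcal M$. We identify a consistent labeling with its indicator vectors.

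Multi-class TV minimization is the problem

$$\min_{x}\ \sum_{e\in\mathcal E}W_e\,d_e(x),\qquad d_e(x):=\tfrac12\big\|x[e^+,\cdot]-x[e^-,\cdot]\big\|_1,\tag{2}$$

over soft labelings. It is the relaxation [7] of the multiway cut problem, which minimizes $W(\partial c')$ over consistent labelings $c'$.

## III. Recovery Conditions

### A. Multi-Class Network Nullspace Property

A flow $f$ assigns real values to edges. Its net outflow at node $i$ is $\operatorname{div}f[i]:=\sum_{e^+=i}f[e]-\sum_{e^-=i}f[e]$. The next definition applies to any graph with nonnegative weights.

**Definition 1.** A labeling $c$ satisfies NNSP($\kappa$) for the sampling set $\mathcal M$ and weights $W$ if the following holds for every class $\alpha\in[K]$. There are supplies $s[e,i]\ge0$, for $e\in\partial c$ and $i\in e$, and a flow $f$ on the interior edges, such that

- $s[e,e^+]+s[e,e^-]=\kappa W_e$ for $e\in\partial c$, and $s[e,i]=0$ if $c[i]=\alpha$;
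- $|f[e]|\le W_e$ for $e\notin\partial c$;
- $\operatorname{div}f[i]=\sum_{e\in\partial c:\,i\in e}s[e,i]$ for $i\notin\mathcal M$.

So each boundary edge produces $\kappa W_e$ units of flow, and the sampled nodes must absorb all of it without the help of class $\alpha$. The property is preserved when $\kappa$ decreases. For a given labeling, it can be checked with $K$ maximum flow computations (Lemma 7).

The NNSP of [1] asks each cluster to absorb the whole load of its boundary edges, as one sees by directing these edges into the cluster. It therefore implies Definition 1 with the same $\kappa$, and the two agree for $K=2$.

For large $K$, Definition 1 is much weaker. Consider a node joined to a sample of its own class with weight $w$, and to one sample of each other class with weight $1$. Definition 1 holds with $\kappa=w$, while the constant of [1] is only $w/(K-1)$.

### B. Exact Recovery of Labelings

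The *lifted graph* has nodes $(i,a)\in\mathcal V\times[K]$. For each $e\in\mathcal E$ and $a,b\in[K]$, it has an edge $(e,a,b)$ with ends $(e^+,a)$ and $(e^-,b)$. We equip it with

$$\tilde c[(i,a)]:=a,\qquad \widetilde{\mathcal M}:=\{(i,c[i]):i\in\mathcal M\}.$$

Both are known from the samples.

Let $\mathcal P$ be the local polytope [8]. It consists of the pairs $(x,\mu)$ in which $x$ is a soft labeling and each $\mu[e,\cdot,\cdot]$ is a probability distribution on $[K]^2$ with marginals $x[e^+,\cdot]$ and $x[e^-,\cdot]$. Our recovery problem is

$$\begin{aligned}&\min_{(x,\mu)\in\mathcal P,\ \omega\ge0}\ \sum_{e,a,b}\big|\omega[e,a,b]-W_e\,\mu[e,a,b]\big|\\&\text{s.t. }\tilde c\text{ satisfies NNSP}(\kappa)\text{ for }\widetilde{\mathcal M}\text{ and the weights }\omega.\end{aligned}\tag{3}$$

For a fixed labeling, the conditions of Definition 1 are jointly linear in the weights, supplies and flows. Hence (3) is a linear program with $O(K^3|\mathcal E|)$ variables and constraints.

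We now state our main result.

**Theorem 2.** *If the true labeling $c$ satisfies NNSP($\kappa$) with $\kappa>\kappa_K$, then every solution of (3) has $x=c$. In particular, no other consistent labeling satisfies NNSP($\kappa$), and $c$ can be computed in time polynomial in $K$ and the input size. The value of $\kappa$ need not be known.*

For $\kappa>\kappa_K$, we can therefore also decide in polynomial time whether any consistent labeling satisfies NNSP($\kappa$). We solve (3) and test whether $x$ is such a labeling.

**A converse.** The constant in Theorem 2 cannot be lowered for any $K$, by any method.

**Theorem 3.**

*(a) For every $K\ge2$, there are a data graph, a sampling set of size $K$, and two labelings satisfying NNSP($\kappa_K$) that agree on the samples and differ at all $K(K-1)$ other nodes.*

*(b) Fix $K\ge3$ and a rational $\kappa\in(1,\kappa_K)$. It is NP-complete to decide whether some consistent labeling satisfies NNSP($\kappa$). Unless NP = RP, no polynomial-time algorithm finds such a labeling on all inputs that have exactly one.*

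For $K=2$, Theorems 2 and 3(a) return the threshold $1$ found in [1].

### C. Recovery under an Approximate Nullspace Property

A few unreliable edges can destroy the NNSP. We measure the violation by

$$\Delta_\kappa(c):=\min\{\|W-W'\|_1:\ W'\ge0,\ c\text{ satisfies NNSP}(\kappa)\text{ for }W'\}.$$

This is finite for every labeling, since $W'=0$ is allowed.

**Theorem 4.** *Let $\kappa>\kappa_K$, and let $\hat x$ come from any solution of (3). Every consistent labeling $c$ satisfies*

$$\sum_{e\in\mathcal E}W_e\,|d_e(\hat x)-d_e(c)|\le\frac{12\kappa}{\kappa-\kappa_K}\,\Delta_\kappa(c).\tag{4}$$

*Randomized rounding of $\hat x$ gives a consistent labeling $\hat c$ with*

$$\mathbb E\,W(\partial\hat c\,\triangle\,\partial c)\le\frac{24\kappa}{\kappa-\kappa_K}\,\Delta_\kappa(c).$$

Like the stability bound in [1], this controls the error on edges, not the number of misclassified nodes. For fixed $\kappa>\sqrt2$, the constants are bounded independently of $K$ and the graph.

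### D. Stable Cuts and Message Passing

Following [4], [5], we call $c$ *$\gamma$-stable* if every other consistent labeling $c'$ satisfies

$$W(\partial c'\setminus\partial c)>\gamma\,W(\partial c\setminus\partial c').$$

This compares $c$ with all labelings, whereas the NNSP only compares it with those obtained by enlarging one class.

**Corollary 5.** *Every $\kappa_K$-stable multiway cut instance with $K$ terminals can be solved exactly in polynomial time.*

Theorem 3 does not apply under this stronger assumption. For it, we prove a converse only for message passing.

Color each node by its observed label, or by a blank if it is unsampled. In each round, extend every node's color by the multiset of pairs (edge weight, color of neighbor). Two nodes are *indistinguishable* if their colors agree in all rounds. A deterministic synchronous message passing method without node identifiers gives such nodes the same output.

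**Theorem 6.** *If $c$ satisfies NNSP($\kappa$) with $\kappa>\kappa_K$, then indistinguishable nodes have the same label. Conversely, let $1\le\gamma<\sqrt2$ and $\delta>0$. For some $K$, there is an instance with a $\gamma$-stable labeling on which every such message passing method misclassifies at least a fraction $1-\delta$ of the unsampled nodes.*

## IV. Examples

In both examples, the sampled nodes are $t_1,\dots,t_K$, and $t_a$ has label $a$.

### A. Failure of TV Minimization

Let $K\ge3$. Take unsampled nodes $1,\dots,K-1$ which, together with $t_K$, form a clique with unit weights. Join each node $a$ to $t_a$ with weight $(K-1)/\kappa$. Let $c$ give label $K$ to the whole clique.

Moving a nonempty set $S$ of unsampled nodes to another class creates boundary weight $|S|(K-|S|)\ge K-1$. It removes boundary weight at most $(K-1)/\kappa$. By Lemma 7 below, $c$ satisfies NNSP($\kappa$).

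The TV of $c$ is $(K-1)^2/\kappa$. The labeling $a\mapsto a$ has TV $K(K-1)/2$, which is smaller when $\kappa<2-2/K$. So for $\kappa_K<\kappa<2-2/K$, problem (3) recovers $c$, while both (2) and the exact minimum multiway cut miss it.

### B. Two Labelings at the Threshold

The unsampled nodes are the ordered pairs $(a,b)\in[K]^2$ with $a\ne b$. Two pairs are joined with weight $1$ if they have the same first entry (a *row edge*) or the same second entry (a *column edge*). Each pair $(a,b)$ is also joined to $t_a$ and to $t_b$ with weight

$$g:=1+(K-1)\kappa_K/2.$$

Consider the labelings $c_1[(a,b)]=a$ and $c_2[(a,b)]=b$. Swapping the entries of all pairs preserves the graph and exchanges $c_1$ with $c_2$. It thus suffices to verify NNSP($\kappa_K$) for $c_1$, whose boundary consists of the column edges and the edges $\{(a,b),t_b\}$.

Fix a class $\alpha$. The edge $\{(a,b),t_b\}$ gives its supply to $t_b$ if $b\ne\alpha$, and to $(a,b)$ otherwise. A column edge splits its supply equally, unless one end has label $\alpha$, in which case the other end gets all of it. For $a,b\ne\alpha$:

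- node $(a,\alpha)$ receives $\kappa_K\big(g+(K-2)/2\big)=g+K-2$, since $(K-1)\kappa_K^2+\kappa_K=2(K-1)$;
- node $(a,b)$ receives $\kappa_K(K-1)/2=g-1$.

Let $(a,\alpha)$ send one unit to each of its $K-2$ row neighbors. Every node of row $a$ then holds $g$ units, which it sends to $t_a$. All capacities are respected. This proves Theorem 3(a).

## V. Conclusions

The multi-class NNSP has the exact recovery threshold $\kappa_K$. A linear program over labels and flows succeeds above it and tolerates perturbations of the weights. Identifiability fails at the threshold, and computation becomes hard below it.

Two questions remain open. The first is whether algorithms other than message passing can solve Bilu–Linial stable instances at a fixed factor below $\sqrt2$ for all $K$. The second is whether a smaller program than (3), or a fast iterative method, attains $\kappa_K$.

## VI. Proofs

We first give the cut form and the dual form of the NNSP. We then apply the dual form to the lifted graph, with test signals built from a feasible point of (3) itself.

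For a class $\alpha$ and a set $S$ of unsampled nodes outside that class, let $c^{\alpha,S}$ be obtained from $c$ by giving label $\alpha$ to $S$. This is an expansion move [9].

**Lemma 7.** *A labeling $c$ satisfies NNSP($\kappa$) if and only if, for all such $\alpha$ and $S$,*

$$W(\partial c^{\alpha,S}\setminus\partial c)\ge\kappa\,W(\partial c\setminus\partial c^{\alpha,S}).\tag{5}$$

*Proof.* Fix $\alpha$ and form a network on the nodes outside class $\alpha$. Interior edges have capacity $W_e$ in both directions, and sampled nodes are sinks. Add a source, and a node for each $e\in\partial c$. Join the source to $e$ with capacity $\kappa W_e$, and join $e$ to its ends outside class $\alpha$ by arcs of infinite capacity. Definition 1 asks for a flow of value $\kappa W(\partial c)$.

Let $S$ be the set of original nodes on the source side of a cut. Given $S$, the cheapest cut puts $e$ on the source side exactly when all its ends outside class $\alpha$ lie in $S$. These are the edges of $\partial c\setminus\partial c^{\alpha,S}$. The cut has capacity

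$$\kappa W(\partial c)-\kappa W(\partial c\setminus\partial c^{\alpha,S})+W(\partial c^{\alpha,S}\setminus\partial c).$$

The claim follows from the max-flow min-cut theorem. ∎

**Lemma 8.** *Let $c$ satisfy NNSP($\kappa$). Let $z$ equal $+\infty$ on class $\alpha$, be finite elsewhere, and vanish at the sampled nodes outside class $\alpha$. Then*

$$\kappa\sum_{e\in\partial c}W_e\min\{z[e^+],z[e^-]\}\le\sum_{e\notin\partial c,\ c[e^+]\ne\alpha}W_e\,|z[e^+]-z[e^-]|.$$

*Proof.* Take the supplies and the flow for $\alpha$. Multiply the conservation law by $z[i]$ and sum over the nodes outside class $\alpha$. Sampled nodes may be included because $z$ vanishes there. This gives

$$\sum_{e\in\partial c}\ \sum_{i\in e,\ c[i]\ne\alpha}s[e,i]\,z[i]=\sum_{e\notin\partial c,\ c[e^+]\ne\alpha}f[e]\,(z[e^+]-z[e^-]).$$

Now use the first two conditions of Definition 1. ∎

Put $\beta:=1/((K-1)(1+\kappa_K))$. From this definition and the equation $(K-1)\kappa_K^2+\kappa_K=2(K-1)$, we get

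$$\kappa_K(1+K\beta)=2,\qquad \kappa_K(K-1)\beta=1-(K-1)\beta.\tag{6}$$

Given $(x,\mu)\in\mathcal P$, define test signals on the lifted graph by $z^\alpha[i,\alpha]:=+\infty$ and

$$z^\alpha[i,a]:=x[i,\alpha]+\beta\,(1-x[i,a])\qquad(a\ne\alpha).$$

For $e\in\mathcal E$, let

$$\begin{aligned}\ell[e,a]&:=\sum_{\alpha\ne a}\big|z^\alpha[e^+,a]-z^\alpha[e^-,a]\big|,&L_e&:=\sum_a\mu[e,a,a]\,\ell[e,a],\\h[e,a,b]&:=\sum_{\alpha}\min\{z^\alpha[e^+,a],z^\alpha[e^-,b]\}\quad(a\ne b),&H_e&:=\sum_{a\ne b}\mu[e,a,b]\,h[e,a,b].\end{aligned}$$

The threshold comes from the last inequality of the next lemma.

**Lemma 9.** *For every edge $e$ and all $a\ne b$,*

$$\ell[e,a]\le2,\qquad 1-d_e(x)\le h[e,a,b]\le3,\qquad L_e\le\kappa_KH_e.$$

*Proof.* Write $u=x[e^+,\cdot]$, $v=x[e^-,\cdot]$ and $\mu_{ab}=\mu[e,a,b]$. Set

$$m_a:=\mu_{aa},\qquad p:=\sum_am_a,\qquad r_a:=u_a+v_a-2m_a.$$

Then $|u_a-v_a|\le r_a$ and $\sum_ar_a=2(1-p)$. The triangle inequality gives

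$$\ell[e,a]\le\sum_{\alpha\ne a}r_\alpha+(K-1)\beta r_a=2(1-p)-\big(1-(K-1)\beta\big)r_a\le2.$$

The marginal constraints imply $\sum_am_ar_a=\sum_{a\ne b}\mu_{ab}(m_a+m_b)$. Since also $\sum_{a\ne b}\mu_{ab}=1-p$,

$$L_e\le\sum_{a\ne b}\mu_{ab}\Big(2p-\big(1-(K-1)\beta\big)(m_a+m_b)\Big).\tag{7}$$

Next, fix $a\ne b$. We have $u_\alpha,v_\alpha\ge m_\alpha$ for all $\alpha$, and hence $1-u_a\ge p-m_a$ and $1-v_b\ge p-m_b$. The terms of $h[e,a,b]$ are therefore at least

- $m_a+\beta(p-m_b)$ for $\alpha=a$;
- $m_b+\beta(p-m_a)$ for $\alpha=b$;
- $m_\alpha+\beta(p-m_a-m_b)$ for each of the other $K-2$ classes.

Summing,

$$h[e,a,b]\ge(1+K\beta)\,p-(K-1)\beta\,(m_a+m_b).\tag{8}$$

By (6), the bracket in (7) equals $\kappa_K$ times the right side of (8). Thus $L_e\le\kappa_KH_e$.

Finally, the term of $h[e,a,b]$ with index $\alpha$ is at least $\min\{u_\alpha,v_\alpha\}$, and these minima sum to $1-d_e(x)$. For the upper bound,

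$$h[e,a,b]\le\sum_{\alpha\ne a}(u_\alpha+\beta)+v_a+\beta\le2+K\beta=1+2/\kappa_K\le3.\qquad∎$$

**Lemma 10.** *Let $\kappa>\kappa_K$. Every feasible point of (3) with objective value $D$ satisfies*

$$(\kappa-\kappa_K)\sum_eW_eH_e\le3\kappa D.$$

*Proof.* If $i\in\mathcal M$ and $c[i]\ne\alpha$, then $z^\alpha[i,c[i]]=0$. So Lemma 8 applies to $z^\alpha$ on the lifted graph. Summing over $\alpha$ gives

$$\kappa\sum_{e}\sum_{a\ne b}\omega[e,a,b]\,h[e,a,b]-\sum_{e}\sum_a\omega[e,a,a]\,\ell[e,a]\le0.$$

By Lemma 9, each coefficient of $\omega$ has magnitude at most $3\kappa$. Replacing $\omega[e,a,b]$ by $W_e\mu[e,a,b]$ thus yields $\sum_eW_e(\kappa H_e-L_e)\le3\kappa D$. Now use $L_e\le\kappa_KH_e$. ∎

**Proof of Theorem 4.** Let $W'$ attain $\Delta_\kappa(c)$. Let $(x^c,\mu^c)\in\mathcal P$ consist of the indicators of $c$, and put $\omega^c[e,a,b]:=W'_e\mu^c[e,a,b]$. These weights are supported on the copy of $\mathcal G$ with nodes $(i,c[i])$. Copying the supplies and flows of $c$ shows that this point is feasible for (3). Its objective value is $\Delta_\kappa(c)$.

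Consider the midpoint of this point and the given solution. By convexity, it is feasible and has objective value at most $\Delta_\kappa(c)$. Denote its components by $x$ and $\mu$. By Lemma 9,

$$H_e\ge\Big(\sum_{a\ne b}\mu[e,a,b]\Big)\big(1-d_e(x)\big).$$

We bound the two factors. The function $d_e$ is convex, and any coupling of $\hat x[e^+,\cdot]$ and $\hat x[e^-,\cdot]$ has off-diagonal mass at least $d_e(\hat x)$. Therefore:

- for $e\notin\partial c$, the factors are at least $d_e(\hat x)/2$ and $1/2$;
- for $e\in\partial c$, they are at least $1/2$ and $(1-d_e(\hat x))/2$.

In both cases $H_e\ge|d_e(\hat x)-d_e(c)|/4$, so Lemma 10 gives (4).

The rounding of Kleinberg and Tardos [10] runs in expected polynomial time. It produces $\hat c$ with $\Pr(\hat c[i]=a)=\hat x[i,a]$ and $\Pr(e\in\partial\hat c)\le2d_e(\hat x)$. Its marginals force $\Pr(e\in\partial\hat c)\ge d_e(\hat x)$. Hence $\Pr(e\in\partial\hat c\,\triangle\,\partial c)\le2|d_e(\hat x)-d_e(c)|$. ∎

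**Proof of Theorem 2 and Corollary 5.** If $c$ satisfies NNSP($\kappa$), then $\Delta_\kappa(c)=0$. By (4), $\hat x$ is constant on each component of $(\mathcal V,\mathcal E\setminus\partial c)$.

Every such component $S$ contains a sampled node. Otherwise, since $\mathcal G$ is connected, $S$ has a neighbor in some other class $\alpha$. The labeling $c^{\alpha,S}$ would then remove a boundary edge and create none, contradicting (5). Hence $\hat x=c$.

It remains to choose $\kappa$ when it is unknown. Scale the weights to integers with sum $T$, and let

$$P(t):=(K-1)t^2+t-2(K-1).$$

This polynomial increases for $t>0$ and vanishes at $\kappa_K$. Consider the ratios $W(\partial c^{\alpha,S}\setminus\partial c)/W(\partial c\setminus\partial c^{\alpha,S})$ with nonzero denominator. Under the hypothesis of either statement, each ratio $t$ exceeds $\kappa_K$. Its denominator is at most $T$, so $P(t)\ge T^{-2}$.

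Bisection finds in polynomial time a rational $\kappa>0$ with $0<P(\kappa)\le T^{-2}$. This $\kappa$ exceeds $\kappa_K$ and is at most every ratio. By Lemma 7, $c$ satisfies NNSP($\kappa$). ∎

**Proof of Theorem 3(b).** Membership in NP follows from Definition 1. Given a 3CNF formula, we construct a graph whose consistent labelings with NNSP($\kappa$) are in bijection with the satisfying assignments.

*Variables.* Fix a rational $\kappa'\in(\kappa,\kappa_K)$. In the graph of Section IV-B, replace $g$ by a nearby rational number, still at least $1$. If it is close enough, $c_1$ and $c_2$ satisfy NNSP($\kappa'$) by Lemma 7. Take one copy of this graph per variable, with all copies sharing $t_1,\dots,t_K$.

The state $c_1$ means true and $c_2$ means false. The node $(1,2)$ represents the positive literal and $(2,1)$ the negative one. In either state, a literal node has label $1$ if the literal is true and label $2$ otherwise.

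*Tests.* We add unsampled test nodes of three kinds, merging parallel edges by adding their weights.

1. For each pair node $w=(a,b)$ and each class $l\notin\{a,b\}$, add a node joined to $w,t_l,t_a$ with weights $1,2,3$.
2. For each ordered pair $(w,w')$ joined by a row or column edge, with shared entry $l$, add a node joined to $t_l,w,w'$ with weights $1,1,2$.
3. For each clause, add a node joined to its three literal nodes with weight $1$ each, and to $t_1$ with weight $3$.

Multiply all test weights by a common factor so that their total is $\tau:=1/\kappa-1/\kappa'$.

The *vote* of a class at a test node is the total weight of the edges to neighbors in that class. For a single test node, (5) says that the vote of its own class is at least $\kappa$ times every other vote. In particular, the largest vote cannot be tied. Before scaling, the votes are as follows.

| Test | Labels of neighbors | Nonzero votes |
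|---|---|---|
| 1 | $w$ has label $l$ | $3,3$ (tie) |
| 1 | $w$ has label $a$ | $4,2$ |
| 1 | $w$ has another label | $3,2,1$ |
| 2 | $w$ has label $l$ and $w'$ does not | $2,2$ (tie) |
| 2 | all other cases | $4$, or $3,1$, or $2,1,1$ |
| 3 | all three literals have label $2$ | $3,3$ (tie) |
| 3 | labels in $\{1,2\}$, not all $2$ | $4,2$, or $5,1$, or $6$ |

*From labelings to assignments.* Let a consistent labeling satisfy NNSP($\kappa$). By the tests of kind 1, each pair node is labeled by one of its two entries.

By the tests of kind 2, if a node uses its first entry, so do its row neighbors. If it uses its second entry, so do its column neighbors. Adjacent pair nodes therefore make the same choice. For $K\ge3$, the pair nodes of a copy are connected, since rows $a$ and $a'$ are linked by any column $b\notin\{a,a'\}$. So each copy is in state $c_1$ or $c_2$.

By the tests of kind 3, the resulting assignment satisfies the formula. Each test node must take the class with the largest vote, so the assignment determines the labeling.

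*From assignments to labelings.* Given a satisfying assignment, put each copy in the corresponding state and label each test node by its largest vote. By the table, this vote is at least $3/2>\kappa$ times every other vote. Test nodes are pairwise nonadjacent, so (5) holds whenever $S$ contains only test nodes.

Suppose that $S$ contains a pair node. Among the edges of the variable copies, let $A$ be the boundary weight created by the move and $B$ the boundary weight removed. Then $A\ge\kappa'B$. Also $A\ge1$, since the moved pair node is separated from the sample of its former class. Hence

$$\kappa(B+\tau)\le\kappa A/\kappa'+\kappa\tau A=A,$$

which implies (5).

This establishes the bijection, and with it NP-completeness. An algorithm for inputs with exactly one solution would find the satisfying assignment of every uniquely satisfiable 3CNF formula. By the theorem of Valiant and Vazirani [11], doing so in polynomial time implies NP = RP. ∎

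**Proof of Theorem 6.** For the first statement, we use the averaging argument of [12]. Take the solution of (3) given by $c$, including its supplies and flows. Index its edge variables by ordered pairs of adjacent nodes, so that flows change sign under reversal.

Average the node variables over each class of indistinguishable nodes. Average the edge variables over all ordered edges with the same weight and the same two end classes. Indistinguishable nodes have equally many edges of each such type, so the marginal constraints and conservation laws are preserved. The remaining constraints and the equality $\omega=W\mu$ are preserved as well. The average is thus a solution of (3), and by Theorem 2 its soft labeling equals $c$. So $c$ is constant on each class.

For the converse, let $2\le r<K$ and take samples $t_1,\dots,t_K$. The unsampled nodes are the $n=r\binom Kr$ pairs $(A,a)$ with $a\in A\subseteq[K]$ and $|A|=r$. Their true labels are $c[(A,a)]=a$.

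Whenever $A\setminus B=\{a\}$ and $B\setminus A=\{b\}$, join $(A,a)$ to $(B,b)$, and join $(A,l)$ to $(B,l)$ for each $l\in A\cap B$. Give these *matching edges* equal weights with total $r$. The boundary edges among them have total weight $1$, and the interior ones have total weight $r-1$. Finally, join $(A,a)$ to each $t_b$ with $b\in A$, with weight $\sqrt2/n$.

By induction on the rounds, the color of $(A,a)$ depends only on $A$. A message passing method is therefore correct on at most a fraction $1/r$ of the unsampled nodes.

It remains to prove stability. Let $c'\ne c$ be consistent. For a uniformly random $(A,a)$, put

$$\nu:=\Pr\big(c'[(A,a)]\ne a\big)>0,\qquad\pi:=\Pr\big(c'[(A,a)]\in A\setminus\{a\}\big)\le\nu.$$

The edges to the samples contribute $\sqrt2\nu$ to $W(\partial c'\setminus\partial c)$ and $\sqrt2\pi$ to $W(\partial c\setminus\partial c')$.

A matching edge from $(A,a)$ to $(B,b)$, with $a\ne b$, can leave the boundary only if $c'[(A,a)]\ne a$ or $c'[(B,b)]=a$. For a random such edge, given $(B,b)$, the class $a$ is uniform outside $B$. Hence

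$$W(\partial c\setminus\partial c')\le\sqrt2\pi+\nu+\nu/(K-r).\tag{9}$$

For the interior matching edges we use a clique count, similar to the lower bound for correlated sampling in [13]. These edges are partitioned into the $r$-cliques

$$\{(R\setminus\{b\},a):b\in R\setminus\{a\}\},\qquad |R|=r+1,\ a\in R.$$

Let $\theta$ be the fraction of cliques on which $c'$ is not constant. Let $\theta'$ be the fraction on which it is constant with value in $R\setminus\{a\}$. A random node of a random clique is uniform, so $\pi\le\theta+\theta'$.

Such a node $(R\setminus\{b\},a)$ receives the label $b$ with probability at least $\theta'/r$. This probability is at most $\nu/(K-r)$, because given the node, $b$ is uniform over the $K-r$ classes outside its set. So $\theta\ge\pi-r\nu/(K-r)$.

A nonconstant labeling cuts at least $r-1$ edges of an $r$-clique, which is a fraction $2/r$ of them. Therefore

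$$W(\partial c'\setminus\partial c)\ge\sqrt2\nu+2(1-1/r)\theta\ge\sqrt2\nu+2\pi-\varepsilon\nu,\tag{10}$$

where $\varepsilon:=2/r+2r/(K-r)$.

With $Z:=\nu+\sqrt2\pi>0$, the bounds (9) and (10) give

$$W(\partial c\setminus\partial c')\le(1+\varepsilon)Z,\qquad W(\partial c'\setminus\partial c)\ge(\sqrt2-\varepsilon)Z.$$

Choose first $r\ge1/\delta$ and then $K$ so large that $\sqrt2-\varepsilon>\gamma(1+\varepsilon)$. Then $c$ is $\gamma$-stable. ∎
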